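# On the Optimal Size of Restricted Boltzmann Machines for Symmetric Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

How many hidden units does a Restricted Boltzmann Machine (RBM) need to model an arbitrary distribution on $\{0,1\}^n$ whose mass depends only on the number of 1's? Martens, Chattopadhyay, Pitassi and Zemel showed that $n^2+1$ suffice, and Gu, Huang and Yang reduced this to $2n+1$. We determine the asymptotically optimal number for approximation in total variation: for every fixed error below $1/6$, it is $(1+o(1))n$. We also show that $\lfloor 3n/2\rfloor$ units compute any symmetric log-likelihood with no error at all. Finally, for explicit quadratic forms that generalize inner product, we raise the exponent in the bounded-weight lower bound of Martens et al. from $n/4$ to $(1/2-\epsilon)n$.

## 1 Introduction

An RBM with visible units $\mathbf x\in\{0,1\}^n$ and hidden units $\mathbf h\in\{0,1\}^m$ defines the distribution

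$$\hat p(\mathbf x)\propto\sum_{\mathbf h}\exp(\mathbf x^\top W\mathbf h+\mathbf c^\top\mathbf x+\mathbf b^\top\mathbf h).$$

With exponentially many hidden units it can approximate any distribution (Le Roux and Bengio, 2008). We are interested in how small $m$ can be when the target is *symmetric*, meaning that it depends only on $X=\sum_i x_i$.

Martens et al. (2013, Theorem 7) proved that $n^2+1$ hidden units approximate every symmetric distribution arbitrarily well. Gu et al. (2019) lowered the count to $2n+1$, which is the best bound known to us. In the other direction, arbitrarily good approximation of parity requires $n-1$ units (see Montúfar and Morton, 2015).

Martens et al. (2013, Theorem 10) also showed that representing inner product mod 2 takes about $2^{n/4}$ units when the parameters are suitably bounded. Reinhart and De les Coves (2026) give bounds of this kind for higher-order models. Tomar (2026) obtains exponential bounds with arbitrary weights for *exact* computation of inner product functions, conditional on a hypothesis about tensors.

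In this paper we close the factor-two gap for symmetric distributions under total variation distance, showing that $(1+o(1))n$ hidden units are sufficient and necessary. All but $o(n)$ of our units compute a quadratic polynomial. The remaining $o(n)$ set the masses of all $n+1$ values of $X$, which they do by serving many values at once. For the pointwise accuracy considered in the earlier papers, we reduce the count to $\lfloor 3n/2\rfloor$ and remove the approximation error.

Section 2 collects some tools. Section 3 presents the two constructions, and Section 4 presents the matching lower bound and the improved exponential bound. Proofs are deferred to the Appendix.

## 2 RBM networks

### 2.1 Softplus and hardplus networks

We use the terminology of Martens et al. Let $\mathrm{soft}(y)=\log(1+e^y)$ and $\mathrm{hard}(y)=\max(0,y)$. An *RBM network* of size $m$ computes

$$g(\mathbf x)=B+\sum_{j=1}^m\mathrm{soft}(\mathbf w_j^\top\mathbf x+b_j).$$

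The distribution proportional to $e^{g}$ is that of an RBM with $m$ hidden units. A *hardplus network* uses $\mathrm{hard}$ in place of $\mathrm{soft}$.

Call a hardplus network *$C$-sharp* if every neuron's input has magnitude at least $C$ at every $\mathbf x$. Since $|\mathrm{soft}(y)-\mathrm{hard}(y)|\le e^{-|y|}$, switching such a network to softplus changes its output by at most $me^{-C}$ (Martens et al., 2013, Lemma 2).

### 2.2 Quadratics and case distinctions

A large weight can confine a neuron to a subcube. This device appears in Martens et al. (2013), and Montúfar and Rauh (2017) similarly simulate pairwise interactions with about $n$ units. We need the following form.

**Lemma 1.** *Let $C>0$.*

*(i) Every polynomial of degree at most two is computed by a $C$-sharp hardplus network of size $n+1$.*

*(ii) Given affine functions $\varphi_z$ for $z\in\{0,1\}^c$, the function $\mathbf x\mapsto\varphi_{(x_1,\dots,x_c)}(\mathbf x)$ is computed by a $C$-sharp hardplus network of size $2^c$.*

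### 2.3 A two-neuron building block

Let $V(t)=\mathrm{hard}(t+\frac12)+\mathrm{hard}(t-\frac12)$. For $K>0$, define the *block*

$$U_{a,\sigma}(t)=\mathrm{hard}\big(K(t+\tfrac12)+a\big)+\mathrm{hard}\big(K(t-\tfrac12)-a+\sigma t\big).$$

**Lemma 2.** *Let $t$ be an integer.*

*(i) If $\sigma\ge0$ and $K\ge2(|a|+C)$, then both neuron inputs have magnitude at least $C$, and*
$$U_{a,\sigma}(t)=KV(t)+a\,\mathbf 1[t=0]+\sigma\,\mathrm{hard}(t).$$

*(ii) For an integer $N\ge0$, the quantity $\sum_{k=0}^N V(t-k)-(t^2+t+\frac12)$ is zero if $0\le t\le N$, and is at most $-\frac12$ otherwise.*

## 3 RBMs of size $(1+o(1))n$ can approximate any symmetric distribution

We refer to the possible values $0,\dots,n$ of $X$ as *levels*.

### 3.1 Exact computation

**Theorem 3.** *Let $n\ge2$, and let $f(\mathbf x)=t_X$ with all $|t_k|\le T$. Then $f$ is computed exactly by a hardplus network, and also by a softplus RBM network, of size $\lfloor3n/2\rfloor$ with weights $O(n^2(T+1))$.*

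So every strictly positive symmetric distribution is exactly an RBM distribution with $\lfloor 3n/2\rfloor$ hidden units, and every other symmetric distribution is a limit of these. The proof splits $f$ into a quadratic and a convex function, and lets each linear piece of the latter serve two levels. Related ideas occur in work on quadratization (Ishikawa, 2011; Anthony et al., 2016). A fixed point argument then removes the softplus error.

### 3.2 The optimal size

**Theorem 4.** *For every $\epsilon>0$ there is an $n_0$ such that, for $n\ge n_0$, every symmetric distribution on $\{0,1\}^n$ is within total variation distance $\epsilon$ of an RBM with at most $(1+\epsilon)n$ hidden units. Its weights are bounded by a fixed polynomial in $n$.*

To see the idea, first place one block at every level. By Lemma 2, the terms $KV$ add up to a quadratic, which $n+1$ neurons can cancel. What remains is an arbitrary symmetric function, at a total cost of about $3n$.

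Now let $Y$ count the 1's among the first $c$ inputs, for a large constant $c$. Under a symmetric distribution, $Y$ is usually close to $cX/n$. If $q$ is slightly below $n/c$, then $X-qY$ usually lies in a short range, yet it still determines $X$ modulo $q$. A few blocks reading $X-qY$ can therefore replace the blocks of a long arithmetic progression of levels.

The difficulty is that all levels of the progression then receive the same value, and its difference $q$ is prescribed up to a small relative error. We must approximate an *arbitrary* function using progressions of this kind.

**Definition 5.** Fix an integer *scale* $s\ge4$, and let $n$ be large in terms of $s$. Put

$$r=\lfloor n/s^8\rfloor,\qquad \ell=s^7,\qquad L=\ell r,\qquad R=L/s^2,\qquad Y=x_1+\dots+x_{s^8}.$$

Each scale comes with one *offset* $\omega\in\{1,\dots,L\}$. Let $\mathcal Q$ be the set of integers in $[(1-2/s)r,(1-1/s)r]$, and let $q_0=\min\mathcal Q$.

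- A progression $\{\alpha,\alpha+q,\dots,\alpha+(\ell-1)q\}$ is *admissible* if $q\in\mathcal Q$ and $0\le\alpha-(\omega+iL)<q_0$ for some $0\le i\le s-2$. It then lies in the *window* $[\omega+iL,\omega+(i+1)L)\subseteq[1,n]$.
- A *packing* is a family of disjoint admissible progressions, each with a real label. Its *value function* equals the label on each progression, and is zero on uncovered levels.
- A level is *safe* if its distance from $\omega+L\mathbb Z$ exceeds $5L/s$. An input is *regular* if $X$ is safe and $|X-rY|\le R$.

Our first ingredient says that packings which cover most levels are cheap.

**Proposition 6.** *Consider $J$ packings with scales $s_i\le H$, value functions $v_i$, and sets of uncovered levels $E_i$. Let $F=\sum_i v_i+e+\psi$, where $e$ is supported on $E_1$, and $\psi$ is convex and piecewise linear with breakpoints in $E_1$. For every $C>0$ there is a $C$-sharp hardplus network of size at most*

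$$n+1+2^{H^8}+\sum_{i=1}^J\left(\frac{7n}{s_i}+2|E_i|\right)$$

*whose output is $F(X)$ on a set $S$ and at most $-C$ outside $S$. The set $S$ contains every input that is regular at all of the scales $s_i$.*

The second says that a few such packings suffice. For a function on levels, write $\|u\|=\frac1n\sum_{k=0}^n|u(k)|$.

**Proposition 7.** *For every $0<\tau\le1/4$ there is an $H$ such that the following holds for all large $n$ and every choice of offsets. For each $u:\{0,\dots,n\}\to[0,1]$ there are packings, using at most two scales, both in $[1/\tau,H]$, such that $|\sum_i v_i|\le2$ everywhere and*

$$\Big\|u-\sum_i v_i\Big\|+\sum_i\left(\frac1{s_i}+\frac{|E_i|}{n}\right)=O(\tau).$$

*The implied constant is absolute.*

The proof uses the arithmetic regularity lemma of Green and Tao (2010a) to split $u$ into pseudorandom, structured and small parts. For each of the first two we construct a fractional packing, which we round using the theorem of Pippenger and Spencer (1989).

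## 4 Lower bounds on the size of RBMs

### 4.1 Symmetric distributions

The next statement is an approximate form of the known mixture argument for parity. It shows that the leading constant in Theorem 4 is optimal, whatever the weights.

**Proposition 8.** *If an RBM with $m$ hidden units is within total variation distance $\epsilon$ of the uniform distribution on even-weight strings, then $2^m\ge(1-3\epsilon)2^{n-1}$. In particular, $m\ge n-1$ when $\epsilon<1/6$.*

### 4.2 Quadratic forms

A function $g$ *represents* a Boolean function $f$ with margin $\delta$ if $g\ge\delta$ where $f=1$ and $g\le-\delta$ where $f=0$. Inner product is the mod 2 sum of disjoint copies of $x_1x_2$. Using a larger constant-size form nearly squares the bound of Martens et al., under the same assumption on the parameters.

**Theorem 9.** *For every $0<\epsilon<1/2$ there is a quadratic form $Q:\mathbb F_2^d\to\mathbb F_2$ with the following property. Let $d\mid n$, and let $f$ be the mod 2 sum of $n/d$ copies of $Q$ on disjoint variables. If an RBM network whose weights and hidden biases are at most $C\ge0$ in value represents $f$ with margin $\delta$, then*

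$$m\ge\frac{\delta}{3((n+1)C+1)}\,2^{(1/2-\epsilon)n}.$$

The proof combines the discriminator method of Hajnal et al. (1993) with a moment calculation of the kind used for random graph states (Ghosh et al., 2025).

## 5 Conclusions and Future Work

Asymptotically, one hidden unit per visible unit is the exact cost of approximating all symmetric distributions in total variation. Our proof gives no useful bound on $n_0$, and it suppresses a small fraction of inputs, so Theorem 4 does not give pointwise accuracy. In that setting the optimal size lies between $n-1$ and $\lfloor3n/2\rfloor$, and we leave its value open. We have also not removed the weight bound from Theorem 9.

## A Proofs for Section 2

*Proof of Lemma 1.* The Hamming distance $D(\mathbf x)$ to a subcube is an affine function. If $\varphi$ is affine with $|\varphi|\le M$ on the cube, then

$$\mathrm{hard}\big(\varphi+M+C-2(M+C)D\big)=\mathbf 1[D=0]\,(\varphi+M+C),$$

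and this neuron is $C$-sharp. Summing over the subcubes indexed by $z$, with a common $M$ and output bias $-(M+C)$, proves (ii).

For (i), write the polynomial as a constant plus $\sum_i x_i\varphi_i$ with each $\varphi_i$ affine. The subcubes $\{x_i=1\}$ give $\sum_i x_i\varphi_i+(M+C)X$. One more neuron, $\mathrm{hard}((M+C)(n-X)+C)$, cancels the last term up to a constant. $\square$

*Proof of Lemma 2.* In (i), both inputs are at most $-C$ for $t\le-1$, and both are at least $C$ for $t\ge1$. At $t=0$ they are $K/2+a$ and its negative. The formula follows in each case.

For (ii), note that $V(t)=0$ for $t<0$, that $V(0)=\frac12$, and that $V(t)=2t$ for $t\ge1$. Hence $\sum_{k\ge0}V(t-k)=t^2+t+\frac12$ for $t\ge0$. If $t>N$, the truncated sum omits at least $V(0)$. If $t<0$, the sum is zero while $t^2+t+\frac12\ge\frac12$. $\square$

## B Proof of Theorem 3

Put $K=8n(T+1)$. We give the construction for any target $t'$ with $\|t'-t\|_\infty\le1$.

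Set $t'_{-1}=t'_0$ and $G(k)=t'_k+Kk^2$. For $0\le j\le\lfloor n/2\rfloor$, let $L_j$ be the affine function agreeing with $G$ at $n-2j$ and $n-2j-1$. The secant of $k^2$ through $a$ and $a+1$ is $(2a+1)X-a(a+1)$. Therefore, for $0\le X\le n$,

$$\big|L_j(X)-L_{j-1}(X)-4K(n-2j+\tfrac12-X)\big|\le6n(T+1).$$

At integer $X$, the difference $L_j-L_{j-1}$ thus has magnitude at least $4n$, and is positive exactly when $X\le n-2j$. Telescoping gives

$$\sum_{j=1}^{\lfloor n/2\rfloor}\mathrm{hard}\big(L_j(X)-L_{j-1}(X)\big)=G(X)-L_0(X).$$

Write $L_0(X)=\alpha X+\beta$, where $\alpha=K(2n-1)+t'_n-t'_{n-1}$. The quantity $\alpha-KX-3nK(1-x_i)$ is at least $4n$ if $x_i=1$, and at most $-4n$ otherwise. So

$$\sum_{i=1}^n\mathrm{hard}\big(\alpha-KX-3nK(1-x_i)\big)=\alpha X-KX^2.$$

Adding these two sums and the output bias $\beta$ gives $t'_X$. The network is $4n$-sharp and has the stated size and weights. Taking $t'=t$ proves the hardplus claim.

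Now switch to softplus. The output is still symmetric, since permuting the inputs only permutes the last $n$ neurons. Its vector of values is $t'+e(t')$, where $e$ is continuous and $\|e\|_\infty\le\frac{3n}{2}\exp(-4n)\le1$. By Brouwer's theorem, the map $t'\mapsto t-e(t')$ has a fixed point in the box $\|t'-t\|_\infty\le1$. At that point the softplus network computes $f$ exactly. $\square$

## C Proof of Proposition 6

Write $\psi(X)$ as an affine function plus $\sum_{k\in E_1}\sigma_k\,\mathrm{hard}(X-k)$, with all $\sigma_k\ge0$. Choose $K$ large enough that Lemma 2(i) applies to every label and every value of $e$.

**The blocks.** Consider a progression $P$ in one of the packings, with first term $\alpha$, last term $\alpha'$, difference $q$ and label $a$. Using the parameters of its scale, put

$$\gamma=1-q/r\in[1/s,2/s],\qquad \Theta_P=\{\theta\in\mathbb Z:\ \theta\equiv\alpha\ (\mathrm{mod}\ q),\ \gamma\alpha\le\theta\le\gamma\alpha'\}.$$

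Include the block $U_{a,0}(X-qY-\theta)$ for each $\theta\in\Theta_P$. We have $|\Theta_P|\le\gamma\ell+1\le3\ell/s$, and a packing has at most $n/\ell$ progressions. So these blocks cost at most $6n/s$ neurons per packing.

For each $k\in E_1$ include $U_{e(k),\sigma_k}(X-k)$. For $i>1$ and each $k\in E_i$ include $U_{0,0}(X-k)$. Let $N(\mathbf x)$ be the sum of all the blocks.

**Their output.** Let $z$ consist of the first $H^8$ inputs, which determine $Y$ at every scale. Let $I_z$ be the interval of levels $k$ satisfying $|k-rY|\le R$ at every scale in use. Call $z$ *live* if $I_z$ contains a level that is safe at all of these scales. Put

$$S=\{\mathbf x: z\text{ is live and }X\in I_z\}.$$

This set contains every input that is regular at all of the scales.

**Claim 1.** *If $z$ is live and $k\in I_z$, then $k\in\Theta_P+qY$ if and only if $k\in P$.*

*Proof.* The interval $I_z$ has diameter at most $2R\le L/s$, so $k$ is more than $4L/s$ from $\omega+L\mathbb Z$. The term $\alpha$ is within $r\le L/s$ of the left end of its window. The term $\alpha'\ge\alpha+(\ell-1)(1-2/s)r$ is within $3L/s$ of the right end. Hence $\gamma|k-\alpha|$ and $\gamma|k-\alpha'|$ both exceed $L/s^2=R$.

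On the other hand,
$$k-qY=\gamma k+(q/r)(k-rY),$$
and the last term has magnitude at most $R$. So $\gamma\alpha\le k-qY\le\gamma\alpha'$ holds exactly when $\alpha\le k\le\alpha'$. Finally, $k-qY\equiv k \pmod q$. $\square$

Fix a live $z$. The blocks belonging to $P$ are $U_{a,0}(X-k)$ for $k\in\Theta_P+qY$. A block with $k\notin I_z$ is affine in $X$ on $I_z$. By Claim 1, replacing $\Theta_P+qY$ with $P$ therefore changes $N$ only by an affine function on $I_z$. After this replacement, each packing has exactly one block at every level. Lemma 2 now provides an affine $\varphi_z$ such that

$$N(\mathbf x)-JK(X^2+X+\tfrac12)+\varphi_z(X)=F(X)\qquad\text{on }S.$$

**The remaining inputs.** For each scale in use, put $t=X-rY+R$ and

$$\Pi_s(\mathbf x)=\sum_{k=0}^{2R}V(t-k)-(t^2+t+\tfrac12).$$

By Lemma 2(ii), $\sum_s\Pi_s$ is zero when $X\in I_z$, and at most $-\frac12$ otherwise. Our network computes

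$$N(\mathbf x)-JK(X^2+X+\tfrac12)+\varphi_z(X)+K'\sum_s\Pi_s(\mathbf x).$$

For $z$ not live, take $\varphi_z$ to be a sufficiently negative constant. Then choose $K'\ge2C$ large enough that the output is at most $-C$ everywhere outside $S$.

The polynomial terms together form a single quadratic, which costs $n+1$ neurons by Lemma 1(i). The term $\varphi_z$ costs $2^{H^8}$ by Lemma 1(ii). The terms $K'V$ cost $4R+2\le n/s$ per scale. All neurons are $C$-sharp, and the size bound follows. $\square$

## D Proof of Proposition 7

### D.1 Facts from the literature

Write $[n]=\{1,\dots,n\}$, and let $U^j[n]$ denote the Gowers norm.

**Fact 10** (Pippenger and Spencer, 1989; in this form, Kahn, 1996). *For every $\ell$ and $\eta>0$ there is a $\kappa>0$ such that, for large $\Delta$, the following holds. If an $\ell$-uniform hypergraph has degrees at most $\Delta$, and every pair of vertices lies in at most $\kappa\Delta$ edges, then its edges can be partitioned into at most $(1+\eta)\Delta$ matchings.*

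**Fact 11** (Green and Tao, 2010b, Lemma 4.4 and Proposition 7.1, for bounded functions). *For every $\ell\ge3$ and $\eta>0$ there is a $\kappa>0$ such that, for large $n$, the following holds. Let $f_0,\dots,f_{\ell-1}:[n]\to[-1,1]$, with some $\|f_i\|_{U^{\ell-1}[n]}\le\kappa$. If $\Omega\subset\mathbb R^2$ is convex and all the forms $\alpha+iq$ map it into $[1,n]$, then*
$$\Big|\sum_{(\alpha,q)\in\Omega\cap\mathbb Z^2}\prod_i f_i(\alpha+iq)\Big|\le\eta n^2.$$

The next two facts use the terminology of Green and Tao (2010a). A filtered nilmanifold $G/\Gamma$ of degree at most $d$ consists of a connected, simply connected nilpotent Lie group, a lattice, and a rational filtration $G=G_1\supseteq\dots\supseteq G_{d+1}=\{1\}$. Only finitely many have complexity at most $M$. A *virtual nilsequence* of complexity at most $M$ has the form

$$k\mapsto\Phi(g(k)\Gamma,\ k\bmod\nu,\ k/n),$$

where $g$ is a polynomial sequence, and $\nu$, the complexity of $G/\Gamma$ and the Lipschitz norm of $\Phi$ are all at most $M$. It is *$(I,n)$-irrational* if $g$ is. We use irrationality only as the conclusion of Fact 12 and the hypothesis of Fact 13.

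**Fact 12** (Green and Tao, 2010a, Theorem 1.2). *Fix $d\ge1$, $\tau>0$ and a growth function $\mathcal F$. For every $u:[n]\to[0,1]$ there are $M=O_{d,\tau,\mathcal F}(1)$ and a decomposition $u=u_{\rm nil}+u_{\rm sml}+u_{\rm unf}$ such that:*

- *$u_{\rm nil}$ is a $[0,1]$-valued, $(\mathcal F(M),n)$-irrational virtual nilsequence of degree at most $d$ and complexity at most $M$;*
- *$u_{\rm sml}$ has normalized $L^2$ norm at most $\tau$;*
- *$|u_{\rm unf}|\le1$ and $\|u_{\rm unf}\|_{U^{d+1}[n]}\le1/\mathcal F(M)$.*

Let $\Psi=(\psi_1,\dots,\psi_t)$ be integer linear forms whose joint image contains $(1,\dots,1)$. Such translation-invariant systems have the flag property required by the corrected counting lemma. The *Leibman group* $G^\Psi\le G^t$ is generated by the elements $(g^{y_1},\dots,g^{y_t})$, where $g\in G_j$ for some $j\ge1$, and $y$ lies in the real span of the vectors $(\psi_1(v)^j,\dots,\psi_t(v)^j)$. Its orbit through the identity coset of $(G/\Gamma)^t$ is a subnilmanifold, with invariant probability measure $\lambda_\Psi$.

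**Fact 13** (Green and Tao, 2010a, Theorem 1.11). *Fix $G/\Gamma$, such a system $\Psi$ on $\mathbb Z^3$, and a Lipschitz function $\Phi$ on $(G/\Gamma)^t$. As $I,n\to\infty$, uniformly over $(I,n)$-irrational $g$ and convex $\Omega\subseteq[-n,n]^3$,*
$$\sum_{v\in\Omega\cap\mathbb Z^3}\Phi\big((g(\psi_i(v))\Gamma)_i\big)=\mathrm{vol}(\Omega)\int\Phi\,d\lambda_\Psi+o(n^3).$$

### D.2 Rounding fractional packings

Fix a scale $s$ and an offset. For a function $w$ on admissible progressions, define its *load*

$$(Aw)(k)=\frac1{|\mathcal Q|}\sum_{P\ni k}w(P).$$

The admissible progressions with a given difference are disjoint and cover $(s-1)\ell q_0$ levels. So, for large $n$,

$$0\le A1\le1,\qquad\|1-A1\|\le4/s,\qquad|\mathcal Q|\ge n/(2s^9).\tag{1}$$

Functions on $[n]$ are extended by zero to level $0$. The constants in $O(\cdot)$ below are absolute.

**Lemma 14.** *Suppose $0\le w\le D$, $|a|\le1$ and $\|Aw-A1\|\le s^{-16}$, with $n$ large in terms of $s$ and $D$. Then there is a random packing, labelled by $a$, with $O(n/s)$ uncovered levels in expectation, whose value function satisfies $\|\mathbb Ev-A(wa)\|=O(1/s)$.*

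*Proof.* Call a level overloaded if $Aw>1+s^{-8}$ there. By (1), there are at most $s^{-8}n$ such levels, and their total load is at most $2s^{-8}n$. Obtain $w'$ by giving weight zero to every progression that contains one. This changes $Aw$ and $A(wa)$ by at most $2\ell s^{-8}=2/s$ in norm.

Form a hypergraph by keeping each $P$ independently with probability $w'(P)/D$, and put $\Delta=|\mathcal Q|/D$. By Hoeffding's inequality and a union bound, there is an outcome in which, at every level $k$, the degree is $\Delta((Aw')(k)+o(1))$ and the sum of incident labels is $\Delta((A(w'a))(k)+o(1))$.

All degrees are then at most $(1+2s^{-8})\Delta$. Two levels lie in at most $\ell$ common progressions, since they leave fewer than $\ell$ choices for $q$. By Fact 10, the edges split into $\lceil(1+1/s)\Delta\rceil$ matchings, some possibly empty.

Choose one of these uniformly. It covers $k$ with probability $(Aw')(k)+O(1/s)$, and $\mathbb Ev(k)=(A(w'a))(k)+O(1/s)$. Together with (1), this proves both claims. $\square$

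### D.3 The pseudorandom part

**Lemma 15.** *For every $s$ there is a $\kappa(s)>0$ such that the following holds for large $n$. If $|u|\le1$ and $\|u\|_{U^{\ell-1}[n]}\le\kappa(s)$, then there are $0\le w\le2^\ell$ and $|a|\le1$ with $\|Aw-A1\|\le s^{-16}$ and $\|A(wa)-u\|=O(1/s)$.*

*Proof.* Put $w_\pm(P)=\frac12\prod_{k\in P}(1\pm u(k))$. For any test function $|\phi|\le1$,

$$\sum_k\phi(k)(Aw_\pm)(k)=\frac1{|\mathcal Q|}\sum_{j=0}^{\ell-1}\sum_{(\alpha,q)}\Big(\phi\cdot\frac{1\pm u}2\Big)(\alpha+jq)\prod_{i\ne j}\big(1\pm u(\alpha+iq)\big),$$

where $(\alpha,q)$ ranges over $s-1$ rectangles. Expand the last product. Its constant term contributes $\sum_k\phi(k)\frac{1\pm u(k)}2(A1)(k)$. Every other term contains a factor $u$, so Fact 11 applies to it. The number of terms depends only on $s$. By (1), a small enough $\kappa(s)$ gives

$$\big\|Aw_\pm-\tfrac12(1\pm u)A1\big\|\le\tfrac12s^{-16}.$$

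Take $w=w_++w_-$ and $a=(w_+-w_-)/w$, with $a=0$ where $w=0$. Adding and subtracting the two estimates, and using (1), proves the lemma. $\square$

### D.4 The structured part

**Lemma 16.** *For every $d$, $M\ge1$ and $s$ there are $I$ and $D$ such that the following holds for large $n$. If $u$ is a $[0,1]$-valued, $(I,n)$-irrational virtual nilsequence of degree at most $d$ and complexity at most $M$, then there are $0\le w\le D$ and $|a|\le1$ with $\|Aw-A1\|\le s^{-16}$ and $\|A(wa)-u\|=O(M/s)$.*

*Proof.* There are finitely many choices of $G/\Gamma$ and $\nu$, so we may fix them. Let $\Psi=(\alpha+iq)_{0\le i<\ell}$, let $\mathcal Y$ be the corresponding subnilmanifold, and write $\lambda=\lambda_\Psi$. The group $G^\Psi$ contains the diagonal copy of $G$. Hence $\mathcal Y$ contains the diagonal, and each coordinate marginal of $\lambda$ is Haar measure.

**A weight near the diagonal.** Pick a Haar-random $\xi\in G/\Gamma$. Multiply $(\xi,\dots,\xi)$ on the left by an independent element of $G^\Psi$, drawn from a smooth density supported very near the identity. The resulting point of $\mathcal Y$ has a smooth density $W$ with respect to $\lambda$. By left invariance, each of its coordinates is exactly Haar distributed. Thus

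$$\mathbb E_\lambda[W\mid y_j]=1\qquad(0\le j<\ell).\tag{2}$$

If the support is small enough, we can extend $W$ to a nonnegative Lipschitz function on $(G/\Gamma)^\ell$ that vanishes unless all coordinates are within $1/s$ of one another. For a progression $P$ with first term $\alpha$ and difference $q$, set

$$w_0(P)=\nu\,\mathbf 1[\nu\mid q],\qquad w(P)=w_0(P)\,W\big((g(\alpha+iq)\Gamma)_i\big),\qquad a(P)=u(\alpha).$$

Then $w\le D:=\nu\max W$. If $w(P)>0$, the residue modulo $\nu$ is constant along $P$, and the other two arguments of the nilsequence vary by at most $1/s$. So

$$|A(wa)-u\,Aw|\le O(M/s)\,Aw.$$

In view of (1), it remains to prove $\|Aw-A1\|\le s^{-16}$.

**Two progressions through one level.** Fix $j$. Let $\Psi'$ consist of the $2\ell-1$ distinct forms $k+(i-j)\nu b$ and $k+(i-j)\nu b'$ in the variables $(k,b,b')$. View its points as pairs $(y,y')$ with $y_j=y'_j$.

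**Claim 2.** $\displaystyle\int(W(y)-1)(W(y')-1)\,d\lambda_{\Psi'}=0.$

*Proof.* Expanding $(k+(i-j)q)^t$ shows that $G^\Psi$ is generated by the diagonal and by the elements $(g^{(i-j)^e})_i$ with $g\in G_t$ and $1\le e\le t$. The latter have trivial $j$th coordinate. Their conjugates under the diagonal therefore generate the kernel $\mathcal N$ of the $j$th projection $G^\Psi\to G$.

The same expansion shows that $G^{\Psi'}$ is generated by the diagonal and by two separate copies of those elements, one acting on $y$ and one on $y'$. So $G^{\Psi'}$ contains $\mathcal N\times\{1\}$ and projects onto $G^\Psi$ on each side. In particular, both marginals of $\lambda_{\Psi'}$ equal $\lambda$.

The integral is thus unchanged when its first factor is translated by an element of $\mathcal N$. By the mean ergodic theorem, we may replace that factor with its projection onto the $\mathcal N$-invariant functions in $L^2(\lambda)$.

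The orbits of $\mathcal N$ on $\mathcal Y$ are exactly the fibres of $y\mapsto y_j$. Indeed, take representatives in $G^\Psi$ of two points in one fibre. After multiplying one of them on the right by a diagonal element of $\Gamma^\ell$, their $j$th coordinates agree, so they differ by an element of $\mathcal N$. The projection is therefore $\mathbb E_\lambda[W-1\mid y_j]$, which vanishes by (2). $\square$

**The load.** Let $S_j(k)$ be the sum of $W((g(\alpha+iq)\Gamma)_i)-1$ over admissible progressions with $\nu\mid q$ and $\alpha+jq=k$. Expanding $\sum_kS_j(k)^2$ gives a sum over triples $(k,b,b')$ in $s-1$ convex sets, one for each window. By Fact 13 and Claim 2, this sum is $o(n^3)$ as $I,n\to\infty$. Cauchy–Schwarz and (1) give

$$\|Aw-Aw_0\|\le\frac{\nu}{n|\mathcal Q|}\sum_j\sum_k|S_j(k)|=o(1).$$

For fixed $k$ and $j$, the differences for which $k$ is the $j$th term of an admissible progression form an interval. Hence $|Aw_0-A1|\le\ell\nu/|\mathcal Q|=o(1)$ at every level. Taking $I$ and $n$ large finishes the proof. $\square$

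### D.5 Combining the two parts

*Proof of Proposition 7.* Put $T=\lceil\tau^{-2}\rceil$, $s_1=\lceil T/\tau\rceil$, $d=s_1^7-2$ and $s_2(M)=\lceil M\rceil s_1$. Choose a growth function $\mathcal F$ such that $\mathcal F(M)$ exceeds both $1/\kappa(s_1)$ and the value of $I$ in Lemma 16 for $(d,\lceil M\rceil,s_2(M))$.

Apply Fact 12. The resulting $M$ is bounded in terms of $\tau$ alone. So $s_2(M)$ has an upper bound $H=H(\tau)$, and every requirement that $n$ be large depends only on $\tau$.

Apply Lemma 15 to $u_{\rm unf}$ at scale $s_1$, and Lemma 16 to $u_{\rm nil}$ at scale $s_2(M)$. In each case, Lemma 14 gives a random packing whose mean value function is within $O(\tau)$ of the part in question.

Take $T$ independent copies of each, and divide all labels by $T$. Then $|\sum_iv_i|\le2$ and $\sum_i1/s_i\le2\tau$. At each level, $\sum_iv_i$ has variance at most $2/T$. Since $\|u_{\rm sml}\|\le\tau$, and level $0$ contributes at most $1/n$,

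$$\mathbb E\Big[\Big\|u-\sum_iv_i\Big\|+\sum_i\frac{|E_i|}n\Big]=O(\tau+T^{-1/2}+T/s_1)=O(\tau).$$

Some outcome satisfies this bound. $\square$

## E Proof of Theorem 4

We may assume $\epsilon\le1/4$. It suffices to obtain error $O(\epsilon)$ and size $n+O(\epsilon n)$ with absolute constants. Let $p$ be the target, and let $\pi_k=\Pr_p[X=k]$.

**Offsets.** At scale $s$, a uniformly random offset makes a given level unsafe with probability at most $11/s$. For each scale, fix an offset whose unsafe levels have total mass at most $11/s$.

Conditioned on $X=k$, the variable $Y$ is hypergeometric. So $X-rY$ has mean in $[0,s^8]$ and variance at most $r^2s^8/4$, while $R=s^5r$. For large $n$, Chebyshev's inequality gives

$$\Pr_p[\mathbf x\text{ is not regular at scale }s]\le11/s+1/s^2.\tag{3}$$

**Light levels.** Put $s_0=\lceil1/\epsilon\rceil$, $\Lambda=s_0^7/\epsilon$ and $\beta=\log\Lambda$. Call $k$ *heavy* if $n\pi_k>\Lambda$, and *light* otherwise. There are at most $n/\Lambda$ heavy levels. Define

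$$f(k)=\log\min\{\Lambda,\max\{\epsilon,n\pi_k\}\}\in[-\beta,\beta].$$

Apply Proposition 7 to $u=(f+\beta)/(2\beta)$ with $\tau=\epsilon e^{-5\beta}/\beta$. The function $g_0=2\beta\sum_iv_i-\beta$ satisfies $|g_0|\le5\beta$ and $\|g_0-f\|=O(\beta\tau)$. Hence $\|e^{g_0}-e^f\|=O(\epsilon)$.

Let $g=g_0$ on light levels, and let $g(k)=\log(n\pi_k)$ on heavy ones. Then

$$\sum_k\big|e^{g(k)}/n-\pi_k\big|=O(\epsilon).\tag{4}$$

**Binomial coefficients.** Call $k$ a *node* if $\min(k,n-k)\le n^{0.8}$, or if $k$ is a multiple of $\lfloor n^{0.3}\rfloor$. There are $o(n)$ nodes. Let $\psi$ interpolate the convex sequence $-\log\binom nk$ linearly between nodes. At every other level, the second difference of this sequence is

$$\log(1+1/k)+\log(1+1/(n-k))\le2n^{-0.8}.$$

So $\psi$ is convex, and $|\psi(k)+\log\binom nk|=O(n^{-0.2})$ for all $k$.

**The network.** Add one more packing, at scale $s_0$ and with all labels zero. It consists of the admissible progressions of difference $q_0$ that contain no node and no heavy level. The number of levels it leaves uncovered is at most

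$$O(n/s_0)+s_0^7\big(n/\Lambda+o(n)\big)=O(\epsilon n).$$

List this packing first, and multiply the other packings' labels by $2\beta$. Then $F=g+\psi$ has the form required by Proposition 6, with $e=g-g_0$ and with the constant $-\beta$ absorbed into the convex part.

Taking $C=2n$ gives a network of size $n+O(\epsilon n)$. All labels, corrections and slopes of $\psi$ are $O(\log n)$ for large $n$. So $K$, $\varphi_z$, $K'$ and the weights from Lemma 1 can be chosen, in that order, to be polynomially bounded. At most three scales are used, each at least $1/\epsilon$, so (3) gives $p(S)\ge1-O(\epsilon)$.

Let $\mu(\mathbf x)=e^{g(X)}\big/\big(n\binom nX\big)$. By (4), $\sum_{\mathbf x}|\mu\mathbf 1_S-p|=O(\epsilon)$. Switch the network to softplus, which changes its output by $o(1)$, and let $\hat\mu$ be the exponential of its output divided by $n$. Then $\hat\mu=(1+o(1))\mu$ uniformly on $S$, and the total of $\hat\mu$ outside $S$ is $O(2^ne^{-2n})$.

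Thus $\sum_{\mathbf x}|\hat\mu-p|=O(\epsilon)$. Normalizing $\hat\mu$ at most doubles this distance, and yields the RBM's distribution. $\square$

## F Proofs for Section 4

### F.1 Proof of Proposition 8

The RBM's distribution $\hat p$ is a mixture of $2^m$ product distributions. For a product distribution with parameters $\beta_i$,

$$\mathbb E(-1)^X=\prod_i(1-2\beta_i)\le\prod_i\max(\beta_i,1-\beta_i),$$

and the right side is the probability of a mode. Let $\mathcal M$ contain one mode of each component, so that $|\mathcal M|\le2^m$. Then

$$1-2\epsilon\le\mathbb E_{\hat p}(-1)^X\le\hat p(\mathcal M)\le2^{m-n+1}+\epsilon.\qquad\square$$

### F.2 Proof of Theorem 9

Let $d=t^2$, and choose $Q=\sum_{i\le j}c_{ij}x_ix_j$ with uniformly random coefficients in $\mathbb F_2$. Put $P(\theta)=\mathbb E_x(-1)^{Q(x)}e^{\mathrm i\theta\cdot x}$.

Expand $\mathbb E_Q|P(\theta)|^{2t}$ as an average over $2t\times d$ binary matrices. A matrix contributes only if its columns span a self-orthogonal subspace of $\mathbb F_2^{2t}$. In that case they lie in one of at most $2^{2t^2}$ subspaces of dimension $t$. Hence $\mathbb E_Q|P(\theta)|^{2t}\le2^{2t^2-td}$. Fix a $Q$ for which the average of $|P|^{2t}$ over the torus obeys this bound.

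The function $P^t$ has at most $(t+1)^d$ frequencies. By Cauchy–Schwarz and Parseval,

$$\sup_\theta|P(\theta)|\le(t+1)^{d/(2t)}\,2^{t-d/2}\le2^{-(1/2-\epsilon)d}$$

for a large enough constant $t$. Let $\chi=(-1)^f$. Multiplying over the disjoint copies gives

$$\big|\mathbb E\,\chi(\mathbf x)e^{\mathrm i\theta\cdot\mathbf x}\big|\le\eta:=2^{-(1/2-\epsilon)n}\qquad\text{for all }\theta\in\mathbb R^n.\tag{5}$$

Every neuron's input is at most $\rho=(n+1)C$. So we may replace $\mathrm{soft}(y)$ by $\phi(y)=\mathrm{soft}(\rho-|y-\rho|)$. Both $\mathrm{soft}$ and its derivative are at most $e^y$ for $y\le0$. For $y\ge0$ they are at most $y+1$ and $1$ respectively. Thus $\|\phi\|_2^2\le(\rho+1)^3$ and $\|\phi'\|_2^2\le2(\rho+1)$.

Write $\phi(y)=\int\hat\phi(\xi)e^{\mathrm i\xi y}d\xi$. Cauchy–Schwarz with weight $a^2+\xi^2$, where $a=1/(\rho+1)$, and Plancherel's identity give

$$\|\hat\phi\|_1^2\le\tfrac12\big(a\|\phi\|_2^2+\|\phi'\|_2^2/a\big)\le4(\rho+1)^2.$$

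By (5), each neuron therefore has correlation at most $2(\rho+1)\eta$ with $\chi$.

The network's output $g$ takes both signs, and its neurons sum to a value in $[0,m(\rho+1)]$. So its output bias satisfies $|B|\le m(\rho+1)$. Using (5) once more with $\theta=0$,

$$\delta\le|\mathbb E\,g\chi|\le|B|\eta+2m(\rho+1)\eta\le3m(\rho+1)\eta,$$

which rearranges to the stated bound. $\square$
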